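# Revising Linear Threshold Functions with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In theory revision a learner is given a concept that needs a few corrections, and has to find the corrected concept using far fewer queries than there are variables. Efficient revision is known for threshold functions with weights 0 and 1. We give an efficient revision algorithm for all linear threshold functions. It handles deletions of variables, additions of new variables, changes of the threshold, and changes of weights by any fixed relative amount. It runs in polynomial time, and the number of its membership and equivalence queries is polynomial in the number of corrections, the bit length of the weights, and the logarithm of the number of variables. Its output is a linear threshold function, but its intermediate hypotheses are threshold circuits of depth two. Depth two is necessary: with proper equivalence queries, a single deletion from a function with polynomial-size weights can require linearly many queries. We also show, under a cryptographic assumption, that unrestricted changes of weights lead back to the problem of learning sparse halfspaces from few examples without membership queries.

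## 1 Introduction

A learning problem with very many variables can still be easy if little is unknown. In attribute-efficient learning [4, 14] the target depends on few variables. In theory revision [16] it may depend on all of them, but it is obtained from a given initial concept by a few edit operations. A revision algorithm is called efficient if its number of queries is polynomial in the number of edits and polylogarithmic in the number of variables. Such algorithms have been given, for various edit operations, for restricted DNF and Horn formulas, read-once formulas, and parity functions [8, 9].

Sloan, Szörényi and Turán [19] studied the revision of threshold functions, motivated by their role in neural nets. They showed that $O(d\log n)$ membership and proper equivalence queries suffice for $d$ deletions, additions and threshold changes on $n$ variables. Their theorem concerns functions whose weights are 0 or 1, and its proof uses the fact that all relevant variables are interchangeable. In a general threshold gate no two weights need be equal. Replacing one set of variables by another of the same weight then becomes a subset sum problem.

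Suppose the weights are integers of absolute value at most $W$. The standard methods give the following.

- Learning from scratch takes polynomial time, but polynomially many queries in $n$ [15]. With membership queries alone and nonnegative weights, $n^{O(W)}$ queries suffice [1].
- The halving algorithm [14] needs only $O(d\log(nW))$ queries, but it takes a vote among $(nW)^{\Theta(d)}$ candidates.
- Multiplicative updates in the style of Winnow [14] give a bound polynomial in $W$, and so exponential in the bit length of the weights (see Proposition 10).
- The transformation of Blum, Hellerstein and Littlestone [4], applied to [15], handles the case in which all initial weights are zero.

Our main result (Theorem 7) is a deterministic polynomial-time revision algorithm for arbitrary linear threshold functions that uses $(d\log(nW))^{O(1)}$ queries. Besides deletions, additions of new variables and threshold changes, it allows a weight $w_i$ to be changed by any amount of size at least $\gamma|w_i|$, at a cost polynomial in $1/\gamma$. If the initial function has few distinct weights, then the changes can be arbitrary. The exponents in the bound are large, and for weights 0 and 1 the algorithm of [19] remains much better.

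The algorithm uses improper hypotheses along the way, and it excludes very small relative changes. We show that there is a reason for each of these features. Proper revision can require $\Omega(n)$ queries for one deletion, even with unlimited computation and $W=n^{O(1)}$ (Theorem 9). Thus the theorem of [19] does not extend to general weights in its original form. Also, if subset sum hashing is collision resistant, then an efficient algorithm for unrestricted changes would learn halfspaces with $d$ relevant variables from $n^{\kappa}d^{O(1)}$ random examples in polynomial time, for every $\kappa>0$ (Theorem 11). We know of no such algorithm even for decision lists, whose attribute-efficient learnability is a long-standing problem [13].

Several ingredients are borrowed. The outer loop is Clarkson's reweighting method [5], the use of the ellipsoid method for learning is due to Maass and Turán [15], and comparing a counterexample with a simplified copy of itself goes back to [4]. The main new step deals with the case in which the two copies have different labels. In [4] this reveals a relevant variable. Here it need not reveal any changed variable. We show that it produces an instance very close to the target hyperplane, and that such an instance can be used to check many weights at once.

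**Organization of paper.** Section 2 contains definitions and tools. The algorithm and its analysis are in Section 3. Section 4 contains the negative results and some open problems. The Appendix illustrates the main step on a small example.

## 2 Preliminaries

We identify an instance $x\in\{0,1\}^n$, where $n\ge2$, with a subset of $[n]$, and a variable with its index. We write $x+i$ and $x-i$ for adding and removing an element, and $w(x)=\sum_{i\in x}w_i$. The truth value of a statement $S$ is $[S]$. A *linear threshold function* has the form $[w(x)\ge t]$.

We use the query model of [2]. A membership query $\mathrm{MQ}(x)$ returns the label of $x$ under the target. An equivalence query $\mathrm{EQ}(h)$ returns "yes" if $h$ is equivalent to the target, and a counterexample otherwise. It is *proper* if $h$ is a linear threshold function, with any real weights.

### 2.1 Revision

The initial function and the target are

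$$\varphi(x)=[w(x)\ge t]\qquad\text{and}\qquad\psi(x)=[v(x)\ge\theta].$$

All coefficients are integers, $|w_i|,|v_i|\le W$, and without loss of generality $|\theta|\le nW+1$. Put $\ell=\log_2(2nW)$ and $\Delta=v-w$. The variables in $D=\{i:\Delta_i\ne0\}$ are *changed*, and $d\in[n]$ is an upper bound on $|D|$. The threshold may change arbitrarily.

The revision is *$\gamma$-coarse* if

$$|\Delta_i|\ge\gamma|w_i|\quad\text{for every }i\in D.$$

We take $1/\gamma$ to be a positive integer. Deleting a variable, adding a variable absent from $\varphi$ with any weight, and reversing the sign of a weight are all 1-coarse. Deleting a variable and then adding it back counts as a change of its weight.

Complementing a variable negates both $w_i$ and $v_i$. In the algorithm we may therefore assume that all $w_i\ge0$. A variable is *raised* if $\Delta_i>0$ and *lowered* if $\Delta_i<0$. The words "heavier" and "lighter" always refer to the known weights $w$.

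An *inversion* is a pair consisting of a positive instance $x$ and a negative instance $y$ with $w(x)\le w(y)$.

**Proposition 1** *If $(x,y)$ is an inversion, then $x\triangle y$ contains a changed variable.*

PROOF. Otherwise $v(y)-v(x)=w(y)-w(x)\ge0$. □

### 2.2 Two tools

The first tool is the method of [15], with a known offset added. Let $p\le n+1$. Let $c(x)\in\mathbb Z$ and $\chi(x)\in\{-n,\dots,n\}^p$ be computable in polynomial time, with the last coordinate of $\chi$ always equal to $-1$. Consider the hypotheses

$$h_\alpha(x)=[c(x)+\alpha\cdot\chi(x)\ge0].$$

We say that $\alpha$ *fits* $x$ if $h_\alpha(x)=\psi(x)$ and $|c(x)+\alpha\cdot\chi(x)|\ge1/2$.

**Proposition 2** *There are a constant $c_0$ and a procedure Fit, proposing hypotheses $h_\alpha$, with the following property. If Fit receives $E\ge c_0p^2\ell$ counterexamples, then no $\alpha^*\in[-3nW,3nW]^p$ fits all of them. Its running time is polynomial in $n$, $\ell$ and $E$.*

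PROOF. Run the central-cut ellipsoid method [10, Chapter 3], starting from the ball of radius $4pnW$ and proposing the current center. A counterexample gives a linear inequality violated by the center, and the resulting step multiplies the volume by $e^{-\Omega(1/p)}$. If $\alpha^*$ fits all the counterexamples, then the cube of side $1/(2pn)$ centered at $\alpha^*$ satisfies all these inequalities. It therefore stays inside the ellipsoid, which is possible for only $O(p^2\ell)$ steps. □

The second tool is a standard group testing design (see [6]). For $r\le n$, let $\mathcal F_r$ consist of all residue classes in $[r]$ modulo each of the first $d\lceil\log_2n\rceil$ primes. Then $|\mathcal F_r|=O(d^2\ell^3)$. For any $k\in[r]$ and any $d-1$ or fewer other indices, some member of $\mathcal F_r$ contains $k$ and none of the others. Indeed, the product of their differences from $k$ has at most $(d-1)\log_2n$ prime factors.

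## 3 Revising linear threshold functions: Algorithm

We first partition the variables into *bands*. Put $\eta=\gamma/2$. Take the smallest weight $K$ of an unassigned variable, form a band from the variables with $K\le w_i\le(1+\eta)K$, and repeat. This gives $m=O(\ell/\gamma)$ bands. If $i$ and $j$ are in the same band, then

$$i\text{ raised}\ \Rightarrow\ v_i>w_j,\qquad\qquad i\text{ lowered}\ \Rightarrow\ v_i<w_j. \tag{1}$$

For $K=0$ this is clear. For $K>0$ it follows from $1+\gamma>1+\eta$ and $(1-\gamma)(1+\eta)<1$.

In the *equal-weight version* of the algorithm, the bands are instead the classes of variables of equal weight, and $m$ is their number. Then (1) holds without any coarseness assumption.

Each variable has an integer *score*. A *group* is a class of variables with the same band and the same score. A set $T$ is a *clue* if

$$T\cap D\ne\emptyset\qquad\text{and}\qquad|T\cap G|\le\frac{|G|}{2d}\ \text{ for every group }G.$$

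The procedure FindClue returns either a clue or a hypothesis equivalent to $\psi$. In the second case the procedure Linearize converts the hypothesis into a linear threshold function, using some further equivalence queries.

**Algorithm 1** ReviseLinear($\varphi$)

1. Give every variable the score 0.
2. **while** FindClue returns a clue $T$, add 1 to the score of every variable in $T$ and recompute the groups.
3. **return** Linearize($h$), where $h$ is the hypothesis returned by FindClue.

We now define the objects used by FindClue. The groups are fixed during a call. Lemma 3 will show that there are at most $N=m(4\lceil\log_2n\rceil+1)$ of them.

**Sentinels and marks.** A group $G$ is *large* if $|G|\ge16d$. In each large group we choose a heaviest variable $g^+$ and a different, lightest variable $g^-$, and call them its *sentinels*. The sentinels, and all variables of the groups that are not large, are *free*.

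Any other variable may receive the *marks* "not raised" and "not lowered". The marks are *sound* if they are true in every group whose two sentinels are unchanged. A variable with both marks is *cleared*. The variables of a large group that are neither free nor cleared fall into at most three nonempty classes according to their marks. These classes are the *cells* of the group.

**Blocks and units.** Let $C$ be a cell of $G$, and put $\beta=\lfloor|G|/(16d)\rfloor$. Order $C$ arbitrarily and cut it into nonempty *blocks* $Z_0,Z_1,\dots$ of size $\beta$, except that the last block may be smaller.

For $0\le q\le|C|$ we define a $q$-element set $C[q]\subseteq C$. Take $Z_1\cup\dots\cup Z_j$ for the largest $j\ge0$ for which this union has at most $q$ elements, and complete it with the first elements of $Z_0$. This is possible because no block is larger than $Z_0$.

A *unit* is either a single free variable or a block other than a $Z_0$. Since $|G|/\beta\le32d$ in a large group, every group contains at most $34d$ units. Put

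$$E=\lceil c_0(34dN+1)^2\ell\rceil\qquad\text{and}\qquad\rho=\frac1{24dE}.$$

**Hypotheses.** For an instance $x$, a cell $C$ of $G$ is

- *low* if $|x\cap C|<\rho|G|$;
- *high* if it is not low and $|C\setminus x|<\rho|G|$;
- *mixed* otherwise.

The *exceptions* of $x$ are the variables of $x\cap C$ for low cells $C$ and those of $C\setminus x$ for high cells $C$. The instance $\pi(x)$ is obtained from $x$ by replacing $x\cap C$ with $C[\,|x\cap C|\,]$ in every mixed cell. A unit is *active* for $x$ if it is a free variable in $x$, a block of a high cell, or a block of a mixed cell that is contained in $\pi(x)$. The hypotheses are

$$h_\alpha(x)=\Big[\,w(\pi(x))+\sum_{U\text{ active for }x}\alpha_U\ \ge\ \alpha_0\Big]. \tag{2}$$

They have the form required in Proposition 2, with at most $\min(n,34dN)+1$ parameters.

**Critical swaps.** Suppose that $x$ and $\pi(x)$ have different labels. One can pass from $x$ to $\pi(x)$ in at most $n$ steps, each exchanging two variables of a mixed cell. These steps preserve the number of ones in every cell. Binary search along this path uses $\lceil\log_2n\rceil$ membership queries. It finds a positive instance $z$ and a negative instance $z'=z-i+j$, where $i\in z$ and $j\notin z$ lie in one cell that is mixed for $z$. We call $(z,i,j)$ a *critical swap*. It is passed to the procedure Mark, which is described in the proof of Lemma 4.

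**Algorithm 2** FindClue

1. Choose the sentinels and erase all marks.
2. Form the cells, blocks and units. Start Fit afresh on the hypotheses (2).
3. **repeat** $E$ times:
   - Ask $\mathrm{EQ}(h_\alpha)$ for the current hypothesis of Fit. If the answer is "yes", **return** $h_\alpha$. Otherwise let $x$ be the counterexample.
   - If $\mathrm{MQ}(\pi(x))=\psi(x)$, pass $x$ to Fit.
   - Otherwise find a critical swap and call Mark. If Mark returns a clue, **return** it. If not, **goto** Line 2.
4. **return** the set $T$ consisting of all sentinels, the variables of all blocks $Z_0$, and the exceptions of the $E$ counterexamples passed to the current run of Fit.

### 3.1 Correctness and analysis

We begin with the outer loop, for which the argument is that of [5].

**Lemma 3** *ReviseLinear receives at most $6d\ln n$ clues, and there are never more than $N$ groups.*

PROOF. Let $\Phi=\sum_i2^{\mathrm{score}(i)}$. Scores are constant on groups, so a clue multiplies $\Phi$ by at most $1+1/(2d)$. After $k\ge1$ clues some variable of $D$ has score at least $k/d$. Hence

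$$2^{k/d}\le\Phi\le ne^{k/(2d)}.$$

This gives $k\le6d\ln n$. It follows that $\Phi\le n^4$, so no score exceeds $4\log_2n$. □

The next lemma is the main step. Put $L=1+d(1+2/\eta)$.

**Lemma 4** *Given a critical swap in a cell $C$ of a group $G$, Mark asks $O(d^4\ell^3)$ membership queries. It either returns a clue, or adds at least $\rho|G|/(2dL)$ new marks in $G$ while preserving soundness. In the equal-weight version it always returns a clue, without asking any query.*

PROOF. Let $z$ be positive and $z'=z-i+j$ negative. If $w_i\le w_j$, then $(z,z')$ is an inversion and Mark returns the clue $\{i,j\}$. This always happens when the weights in the band are equal. So we may assume that the weights in $G$ lie in $[K,(1+\eta)K]$ with $K>0$, and that $|\Delta_k|\ge\gamma K$ for every changed $k\in G$.

*Step 1: moving the swap to the sentinels.* Let $\sigma$ be the transposition of $i$ and $g^+$, and let $\tau$ be the transposition of $j$ and $g^-$. Query the images of $z$ and $z'$ under $\sigma$, $\tau$ and $\sigma\tau$.

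Since $i\in z$ and $j\notin z$, each image of $z$ is at least as heavy as $z$. Since $i\notin z'$ and $j\in z'$, each image of $z'$ is at most as heavy as $z'$. If an image has a different label from its original, we therefore have an inversion. Mark then returns $\{i,j,g^+,g^-\}$, which is a clue because $|G|\ge16d$.

Suppose that all labels are preserved. We have $\sigma z'=\sigma z-g^++j$ and $\tau z'=\tau z-i+g^-$, so $v_j<v_{g^+}$ and $v_i>v_{g^-}$. Mark $j$ "not raised" and $i$ "not lowered". These marks are sound by (1).

Furthermore, $u=\sigma\tau z$ is positive and $u'=\sigma\tau z'=u-g^++g^-$ is negative. Thus, if the sentinels are unchanged,

$$\theta\le v(u)<\theta+\eta K. \tag{3}$$

*Step 2: choosing variables to test.* Put

$$s=\lceil\rho|G|\rceil-1,\qquad s'=\lceil s/2\rceil,\qquad r=\lfloor s'/L\rfloor.$$

If $r<d$, Mark stops here. Otherwise choose $s$-element subsets $A,B$ of $C\setminus\{i,j\}$ with $A\subseteq u$ and $B\cap u=\emptyset$. They exist because $C$ is mixed for $z$, and $u$ agrees with $z$ on $C\setminus\{i,j\}$.

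We may assume that the $s'$-th smallest weight in $A$ is at most the $s'$-th smallest weight in $B$. If it is not, work with the dual function $1-\psi([n]\setminus x)$, which has the same weight vector $v$ and can be queried through $\psi$. Replace $(u,u')$ by $([n]\setminus u',[n]\setminus u)$. This interchanges the roles of $A$ and $B$, and (3) holds with the threshold of the dual function.

We can now choose distinct $a_1,\dots,a_{s'}\in A$ and $b_1,\dots,b_{s'}\in B$ with

$$w_{a_{s'}}\le\dots\le w_{a_1}\le w_{b_1}\le\dots\le w_{b_{s'}}.$$

The gaps $\delta_k=w_{b_k}-w_{a_k}$ are nondecreasing and lie in $[0,\eta K]$. The variables with indices in $[r]$ will be tested. Divide the indices $r+1,\dots,rL$ into $d$ disjoint *rulers* of $r+2r/\eta$ indices each.

*Step 3: the tests.* There is one test for every $F\in\mathcal F_r$, every shift $e\in\{0,\dots,d-1\}$, and every ruler. Obtain $y$ from $u$ by removing $a_k$ and adding $b_{k+e}$ for all $k\in F$, where $k+e$ is taken cyclically in $[r]$. Then $0\le w(y)-w(u)\le r\delta_r$. We use the ruler to arrange that

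$$0\le w(y)-w(u)\le\eta K. \tag{4}$$

If (4) does not hold already, then $\delta_r>\eta K/r$. Go through the first $r$ indices $k$ of the ruler, removing $a_k$ from $y$, until $w(y)\le w(u)$. This point is reached because $rK\ge r\delta_r$, and at this point $w(y)>w(u)-2K$.

Next go through the other $2r/\eta$ indices $k$ of the ruler, replacing $a_k$ by $b_k$ as long as $w(y)<w(u)$. Each replacement adds more than $\eta K/r$, so there are enough of them. Each adds at most $\eta K$, so (4) holds at the end.

Now ask $\mathrm{MQ}(y)$. If $y$ is negative, then $(u,y)$ is an inversion, and Mark returns $u\triangle y$. This is a clue, since it lies in $G$ and has at most $2s<2\rho|G|$ elements. If all tests are positive, mark $a_1,\dots,a_r$ "not raised" and $b_1,\dots,b_r$ "not lowered".

*Soundness.* Suppose that the sentinels are unchanged and that $a_k$ is raised for some $k\le r$. There are at most $d-1$ other changed variables. Since $r\ge d$, there is a shift $e$ for which $b_{k+e}$ is unchanged. For this shift, at most $d-1$ indices $k'\in[r]\setminus\{k\}$ have $a_{k'}$ or $b_{k'+e}$ changed. Some $F\in\mathcal F_r$ contains $k$ and none of these indices. Finally, one of the $d$ rulers involves no changed variable.

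In the corresponding test, $a_k$ is the only changed variable in $u\triangle y$. By (3) and (4),

$$v(y)=v(u)+w(y)-w(u)-\Delta_{a_k}<\theta+2\eta K-\gamma K=\theta.$$

So this test is negative. If $b_k$ is lowered, choose $e$ with $a_{k-e}$ unchanged and isolate the index $k-e$. The same calculation applies, with $+\Delta_{b_k}$ in place of $-\Delta_{a_k}$.

*Counting.* Each of the two marks has been given to $r+1$ variables of $C$ if $r\ge d$, and to one variable if $r<d$. In both cases this number is at least

$$\frac{r+1}{d}\ge\frac{s'+1}{dL}\ge\frac{\rho|G|}{2dL}.$$

Since $C$ is a cell, one of the two marks was missing from all of its variables. So at least this many marks are new. The number of queries is at most $6+d^2|\mathcal F_r|$. □

**Lemma 5** *FindClue returns a clue or a hypothesis equivalent to $\psi$. It asks $O(d^9\ell^{12}/\gamma^6)$ queries, or $O(d^2m^2\ell^3)$ queries in the equal-weight version.*

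PROOF. By Lemma 4 the marks are always sound, and any set returned by Mark is a clue. For correctness it remains to show that the set $T$ in Line 4 is a clue.

The set $T$ meets only large groups. Counting sentinels, blocks $Z_0$ and exceptions in a large group gives

$$|T\cap G|\le2+\frac{3|G|}{16d}+3E\rho|G|\le\frac{7|G|}{16d}.$$

Suppose that $T\cap D=\emptyset$. Then all sentinels are unchanged, so all marks are true and the cleared variables are unchanged. Let $x$ be one of the $E$ counterexamples. Its exceptions and all blocks $Z_0$ are unchanged as well. Consider the contribution of each cell $C$ to $\Delta(\pi(x))$.

- A low cell contributes 0.
- A high cell contributes $\Delta(C)$, which is the sum of $\Delta(U)$ over its units.
- A mixed cell contributes the sum of $\Delta(U)$ over its units contained in $\pi(x)$.

Adding the free variables, we get

$$v(\pi(x))=w(\pi(x))+\sum_{U\text{ active for }x}\Delta(U).$$

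We also know that $\psi(\pi(x))=\psi(x)$, because $x$ was passed to Fit. Hence the vector with $\alpha^*_U=\Delta(U)$ and $\alpha^*_0=\theta-1/2$ fits all $E$ counterexamples. This contradicts Proposition 2, so $T$ is a clue.

A group $G$ can hold at most $2|G|$ marks. By Lemma 4, Line 2 is therefore executed at most $1+4dLN/\rho$ times. We have $L=O(d/\gamma)$, $N=O(\ell^2/\gamma)$ and $E=O(d^2\ell^5/\gamma^2)$, so this number is $O(d^5\ell^7/\gamma^4)$. Each execution is followed by at most $2E+O(d^4\ell^3)=O(d^4\ell^5/\gamma^2)$ queries before the next one.

In the equal-weight version Line 2 is executed once, and $E=O(d^2m^2\ell^3)$. □

A correct hypothesis (2) need not tell us which variables were changed. The last stage shows that the changes not yet located lie in sets on which the target is symmetric, where their exact location does not matter.

**Lemma 6** *Given a hypothesis $h\equiv\psi$ of the form (2), Linearize finds a linear threshold function equivalent to $\psi$, using $O(d^2N^2\ell)$ equivalence queries.*

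PROOF. Write $i\preceq j$ if $\psi(x+i)\le\psi(x+j)$ for all $x$ containing neither $i$ nor $j$. This is the usual comparison of variables in threshold logic [17], and $v_i\le v_j$ implies $i\preceq j$.

The relation is transitive. Let $i\preceq j\preceq k$ be distinct, and let $x$ contain none of them. Then $\psi(x+i)\le\psi(x+j)\le\psi(x+k)$ and $\psi(x+j+i)\le\psi(x+k+i)\le\psi(x+k+j)$.

Write $i\sim j$ if $i\preceq j\preceq i$. This says that $\psi$ is invariant under the transposition of $i$ and $j$. It can be tested by one equivalence query, on $h$ with these two variables interchanged.

Call each cell, and the set of cleared variables of each large group, a *part*. There are at most $4N$ parts, and they cover the variables that are not free. Suppose that in an instance we replace a variable by one of the same part that is at least as heavy. This preserves the type of every cell and the set of active units, and it does not decrease $w(\pi(x))$. Since $h\equiv\psi$, a part listed in order of increasing weight is also in increasing order under $\preceq$.

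Set aside the first $d$ and the last $d$ variables of each part, and let $R$ be the remaining list. If $R$ is nonempty, its $\sim$-classes are intervals. Find the first class $R^-$ and the last class $R^+$, which may coincide, by binary search with $O(\log n)$ queries.

Every raised $i\in R$ belongs to $R^+$. Indeed, at most $d-1$ other variables are changed, so one of the last $d$ variables of the part, say $j$, is unchanged. By (1) we have $v_j=w_j<v_i$, and so $j\preceq i$. Hence all variables from $i$ to $j$ in the list are equivalent. In the same way, every lowered variable of $R$ belongs to $R^-$.

The target is invariant under all permutations within the sets $R^\pm$. Let $\bar v$ be the average of $v$ over these permutations. Then $\bar v(x)\ge\theta$ on positive instances and $\bar v(x)\le\theta-1$ on negative instances. The vector $\bar v$ is constant on each set $R^\pm$. It agrees with $w$ outside these sets, the free variables, and the variables set aside.

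Run Fit with one unknown weight for each distinct set $R^\pm$, one for each variable that is free or set aside, and an unknown threshold. All other variables keep their weights $w_i$. There are $O(dN)$ parameters, and the values given by $\bar v$ and $\theta-1/2$ fit every instance. By Proposition 2, one of the first $O(d^2N^2\ell)$ hypotheses is correct. □

The lemmas combine to give the main result.

**Theorem 7** *ReviseLinear is a deterministic algorithm that outputs a linear threshold function equivalent to the target. Its equivalence queries are threshold circuits of depth at most two with $O(n)$ gates.*

a) *For every initial linear threshold function and every $\gamma$-coarse revision of at most $d$ weights, it asks*

$$O\big(d^{10}\gamma^{-6}\log^{13}(nW)\big)$$

*queries and runs in time polynomial in $n$, $\log W$ and $1/\gamma$. Deletions, additions of new variables and threshold changes are covered by $\gamma=1$.*

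b) *If the initial weights take at most $m$ distinct absolute values, the equal-weight version handles arbitrary changes of $d$ weights and of the threshold. It asks $O(d^3m^2\log^4(nW))$ queries and runs in time polynomial in $n$ and $\log W$.*

PROOF. Correctness and the query bounds follow from Lemmas 3, 5 and 6. The work between two queries takes polynomial time.

It remains to describe (2) as a circuit. Apart from linear terms, the contribution of a cell $C$ is a function of $|x\cap C|$, minus $\sum_{i\in C}w_ix_i[C\text{ is mixed}]$. Being mixed means that $|x\cap C|$ lies in a fixed interval. The contribution is therefore a linear combination of the gates $[\,|x\cap C|\ge q\,]$ and, for two values of $q$, the gates $x_i\wedge[\,|x\cap C|\ge q\,]$ with $i\in C$. These are $O(|C|)$ linear threshold functions. □

The parameters $d$, $\gamma$ and $W$ need not be known. One can repeatedly double a common bound on $d$, $1/\gamma$ and $\log W$, and abandon any run that exceeds its budget. Every output has been confirmed by an equivalence query, and the total cost remains polynomial.

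## 4 Lower bounds and open problems

Some dependence on $\log W$ is unavoidable. The weights $1,2,\dots,2^{b-1}$ give $2^b$ different functions as the threshold runs through $1,\dots,2^b$. An adversary can answer any query so that at least half of the remaining thresholds stay consistent. Thus one threshold change can cost $b$ queries.

For the other results we need to put several equations into one threshold gate.

**Proposition 8** *Let $e_1,\dots,e_q$ be affine forms with integer coefficients, of absolute value at most an integer $M$ on the Boolean cube. Then $\Lambda=\sum_j(M+1)^{j-1}e_j$ vanishes at a point of the cube if and only if every $e_j$ does.*

PROOF. The first nonzero value among the $e_j$ is not divisible by $M+1$. □

We now show that the hypotheses in Theorem 7 cannot have depth one. The adversary argument is of the kind used for certificates in [11]. The work lies in constructing the initial function.

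**Theorem 9** *For every even $k\ge4$ there is a linear threshold function $\varphi$ on $n=3k+2$ variables, with integer weights of size $n^{O(1)}$, whose revision requires at least $k-1$ membership and proper equivalence queries. This holds even if the target is known to be $\varphi$ with one variable deleted and the threshold unchanged.*

PROOF. Let $P_0,\dots,P_{2k-1}$ be the integer points of the curve $|X|+|Y|=k/2$, in cyclic order. Two of them differ by a vector $(\pm1,\pm1)$ exactly when they are consecutive. Indeed, two integer points with such a difference lie in a common closed quadrant, and so on the same side of the curve.

The variables are $z=(z_1,\dots,z_k)$ and $y=(y_0,\dots,y_{2k-1},\xi_1,\xi_2)$. Call $y$ *valid* if

$$\sum_{j\text{ even}}y_j=1,\qquad\sum_{j\text{ odd}}y_j=1,\qquad\sum_j(-1)^jy_jP_j=(2\xi_1-1,\,2\xi_2-1).$$

The valid vectors are $y^{(0)},\dots,y^{(2k-1)}$, where $y^{(j)}$ has $y_j=y_{j+1}=1$, with indices taken modulo $2k$. They satisfy

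$$\sum_{j\text{ even}}y^{(j)}=\sum_{j\text{ odd}}y^{(j)}. \tag{5}$$

In the first $2k$ coordinates both sides are all ones. The last two coordinates agree because, on valid vectors, they are affine functions of the others, and both sums have $k$ terms.

Put

$$s_j=\begin{cases}k&\text{if $j$ is even},\\ 1&\text{if $j$ is odd and }j<2k-1,\\ k^2-k+1&\text{if }j=2k-1.\end{cases}$$

The terms with even indices and those with odd indices both sum to $k^2$. Hence the recursion $f_0=0$, $f_{j+1}=s_j-f_j$ ends with $f_{2k}=0$. The linear form $f(y)=\sum_{j<2k}f_jy_j$ therefore satisfies $f(y^{(j)})=s_j$ for every $j$.

Let $\Lambda(y)$ encode the four validity equations as in Proposition 8, and put $R=k^2+\sum_j|f_j|+1$. Define

$$\varphi(y,z)=\Big[R\Lambda(y)-f(y)+k\sum_{i=1}^kz_i\ge0\Big].$$

Its weights are polynomial in $k$. Let $\psi_i$ be $\varphi$ with $z_i$ deleted, and define an auxiliary function by

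$$h^*(y,z)=\begin{cases}[\Lambda(y)>0]&\text{if $y$ is not valid},\\ z_1\vee\dots\vee z_k&\text{if }y=y^{(j)},\ j<2k-1,\\ 0&\text{if }y=y^{(2k-1)}.\end{cases}$$

The function $\psi_i$ has the same description, except that $z_i$ is omitted from the disjunction. So it can differ from $h^*$ only where $z$ is the $i$-th unit vector $\mathbf e_i$. At any given instance, at most one $\psi_i$ differs from $h^*$.

However, $h^*$ is not a linear threshold function. It is positive at the $k$ points $(y^{(2i-2)},\mathbf e_i)$, $1\le i\le k$. It is negative at the $k-1$ points $(y^{(j)},0^k)$ with $j<2k-1$ odd, and at $(y^{(2k-1)},1^k)$. By (5), these $k$ positive points and $k$ negative points have the same sum. No linear inequality can separate them.

The adversary answers all queries according to $h^*$. For a proper equivalence query a counterexample always exists. Each answer gives the label of one instance, and so excludes at most one $\psi_i$. After $k-2$ queries, two inequivalent targets are still possible. □

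It follows that the size of the weights decides whether proper revision can be efficient. The upper bound below is a routine use of multiplicative updates.

**Proposition 10** *Let $W=W(n)$. Linear threshold functions with weights bounded by $W$ can be revised with $(d\log n)^{O(1)}$ membership and proper equivalence queries if and only if $W=(\log n)^{O(1)}$.*

PROOF. Padding the construction of Theorem 9 with irrelevant variables gives a lower bound of $\min(n,W)^{\Omega(1)}$ for $d=1$.

For the converse, $\Delta$ lies in the $\ell_1$-ball of radius $2dW$. Run Hedge [7] with the vertices of this ball as experts. It proposes points $\hat\Delta_j$ of the ball and then receives vectors $g_j\in[-1,1]^n$. For a prescribed number $J\ge\log n$ of rounds it guarantees

$$\sum_{j=1}^J(\Delta-\hat\Delta_j)\cdot g_j=O\big(dW\sqrt{J\log n}\big).$$

In round $j$, fix the weights $w+\hat\Delta_j$ and bisect the range of thresholds with $O(\ell)$ equivalence queries. Either some hypothesis is correct, or we obtain a positive $x$ and a negative $y$ with $(w+\hat\Delta_j)\cdot(x-y)\le1/2$. Take $g_j=x-y$. Since $v\cdot g_j\ge1$, each round adds at least $1/2$ to the sum above. So there are $O(d^2W^2\log n)$ rounds. □

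Finally we consider dropping the coarseness condition. The *subset sum assumption* is the following: for every constant $c$ and $n\le\lambda^c$, no family of polynomial-size circuits, given a uniformly random $a\in\{0,\dots,2^\lambda-1\}^n$, finds distinct $z,z'\in\{0,1\}^n$ with $a\cdot z=a\cdot z'$ with probability non-negligible in $\lambda$. (See [12] for subset sum hashing.) It implies that one-way functions exist. By [18] there is then a signature scheme that is existentially unforgeable under adaptive chosen message attack, and we may take signing to be deterministic. The idea of using signatures to disable membership queries is due to Angluin and Kharitonov [3].

**Theorem 11** *Suppose that the subset sum assumption holds. Suppose also that arbitrary changes of $d$ weights and of the threshold can be revised in polynomial time with $(d\log(nW))^{O(1)}$ queries, with any circuits as hypotheses. Then for all constants $\kappa,\varepsilon>0$, linear threshold functions with $d$ relevant variables can be PAC learned to error $\varepsilon$ in polynomial time from $n^\kappa d^{O(1)}$ random examples, without membership queries.*

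PROOF. Let the function to be learned be $F(z)=[\Delta\cdot z\ge\theta_0]$, where $\Delta$ has at most $d$ nonzero entries. A threshold function of $d$ variables has integer coefficients of size $2^{O(d\log d)}$ [17]. So we may assume that $|\Delta\cdot z-\theta_0|<R$ on the cube, for a known integer $R$ with $\log R=d^{O(1)}$.

Put $\lambda=\lceil n^{\kappa'}\rceil$ for a small constant $\kappa'>0$. Choose a random vector $a$ and a pair of signature keys with security parameter $\lambda$. Introduce $\lambda^{O(1)}$ further variables $y$. They hold the bits of a number $H$, a signature, and the gate values of a NAND circuit that verifies the signature on $H$.

Impose the equation $a\cdot z=H$, and require the output of the circuit to be 1. For each gate $g$ with inputs $g_1,g_2$, impose $g_1+g_2+2g-2=\xi_g$, where $\xi_g$ is a further Boolean variable of $y$. This equation is solvable exactly when $g$ is the NAND of its inputs. Let $\Lambda(z,y)$ encode all these equations as in Proposition 8, and put

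$$\varphi=[R\Lambda\ge0],\qquad\psi=[R\Lambda+\Delta\cdot z\ge\theta_0].$$

These functions differ in at most $d$ weights and the threshold, and their weights have $(\lambda d)^{O(1)}$ bits. Where $\Lambda=0$ we have $\psi=F(z)$, and elsewhere $\psi=[\Lambda>0]$. By signing $a\cdot z$, the learner can extend any $z$ to an instance $\hat z$ with $\Lambda(\hat z)=0$.

Run the revision algorithm on $\varphi$, treating its output as a last equivalence query. It asks at most $Q=(\lambda d)^{O(1)}$ queries, which we answer as follows.

- For $\mathrm{EQ}(h)$, draw $\lceil\varepsilon^{-1}\ln(10Q)\rceil$ new examples. If $h(\hat z)\ne F(z)$ for one of them, return $\hat z$. Otherwise stop and output $z\mapsto h(\hat z)$.
- For $\mathrm{MQ}(z,y)$, the answer is known if $\Lambda(z,y)\ne0$ or if $z$ is an example already drawn. In the remaining case, give up.

If we give up, then $y$ contains a valid signature on $a\cdot z$ for a new $z$. Either $a\cdot z=a\cdot z'$ for an earlier example $z'$, which is a collision, or the signature is a forgery. The examples are independent of $a$ and the keys. Once they and their labels are fixed, the simulation is a circuit of size $\lambda^{O(1)}$ with access to a signing oracle. So we give up with negligible probability.

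Otherwise all answers are consistent with $\psi$, and the simulation produces an output. By a union bound over the equivalence queries, the probability of accepting a hypothesis with error greater than $\varepsilon$ is at most $1/10$. The number of examples is $O(Q\log Q)$, which is at most $n^\kappa d^{O(1)}$ when $\kappa'$ is small enough. □

Two questions remain. The first is how close a polynomial-time algorithm can come to the $O(d\log(nW))$ queries of the halving algorithm. The second concerns the output of Linearize, which is equivalent to the target but may differ from $\varphi$ in many weights. Can one also find, within the same kind of bounds, a representation in which only $(d\log(nW))^{O(1)}$ weights are changed?

## References

[1] H. Abasi, A. Z. Abdi, and N. H. Bshouty. Learning Boolean halfspaces with small weights from membership queries. arXiv:1405.1535, 2014.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

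[3] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 50(2):336–355, 1995.

[4] A. Blum, L. Hellerstein, and N. Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. *J. Comput. Syst. Sci.*, 50(1):32–40, 1995.

[5] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2):488–499, 1995.

[6] D. Eppstein, M. T. Goodrich, and D. S. Hirschberg. Improved combinatorial group testing algorithms for real-world problem sizes. *SIAM J. Comput.*, 36(5):1360–1375, 2007.

[7] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55(1):119–139, 1997.

[8] J. Goldsmith, R. H. Sloan, B. Szörényi, and G. Turán. Theory revision with queries: Horn, read-once, and parity formulas. *Artificial Intelligence*, 156:139–176, 2004.

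[9] J. Goldsmith, R. H. Sloan, and G. Turán. Theory revision with queries: DNF formulas. *Machine Learning*, 47(2/3):257–295, 2002.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *J. ACM*, 43(5):840–862, 1996.

[12] R. Impagliazzo and M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology*, 9(4):199–216, 1996.

[13] A. R. Klivans and R. A. Servedio. Toward attribute efficient learning of decision lists and parities. *J. Machine Learning Research*, 7:587–602, 2006.

[14] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[15] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume I, pages 381–414. MIT Press, 1994.

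[16] R. J. Mooney. A preliminary PAC analysis of theory revision. In *Computational Learning Theory and Natural Learning Systems*, volume III, pages 43–53. MIT Press, 1995.

[17] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[18] J. Rompel. One-way functions are necessary and sufficient for secure signatures. In *Proc. 22nd ACM Symposium on Theory of Computing*, pages 387–394, 1990.

[19] R. H. Sloan, B. Szörényi, and G. Turán. Revising threshold functions. *Theoretical Computer Science*, 382(3):198–208, 2007.

## A Appendix: A small example

We illustrate Mark on a group smaller than the analysis requires. Let

$$w=(100,102,103,105,107,110).$$

Let the target be obtained by deleting variable 4 and setting $\theta=207$. The sentinels are $g^-=1$ and $g^+=6$.

The instance $z=\{2,5\}$ is positive and $z'=\{2,3\}$ is negative. Their weights are 209 and 205, so they do not form an inversion. Neither contains the deleted variable.

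Step 1 moves the swap to the sentinels. It finds that $u=\{2,6\}$ is positive and $u'=\{1,2\}$ is negative. If the sentinels are unchanged, then $v(u)$ exceeds the unknown threshold by less than 10.

A test now replaces variable 2 by variable 4, which gives $y=\{4,6\}$. The initial weight goes up from 212 to 215, so no ruler is needed. But $v(y)=110$, and $y$ is negative. Thus $(u,y)$ is an inversion, and $\{2,4\}$ contains a changed variable.
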